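\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\newcommand{\mR}{\mathcal R}
\newcommand{\mD}{\mathfrak D}
\newcommand{\fd}{\mathfrak d}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\lhat}{\widehat\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\title{Short Proofs of the Optimal $\sqrt S$ and $\sqrt K$ Dependencies\\in Tabular and Linear Adversarial MDPs}
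\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kulkarni} recently gave efficient algorithms for Adversarial Markov Decision Processes (AMDPs) with unknown transitions and bandit feedback whose regret is, with high probability, $\Otil(H^{5/2}\sqrt{SAK}+H^4S^2A)$ in the tabular case and $\Otil(d^3H^4\sqrt K)$ in the linear case. Here $S$ and $A$ count states and actions, $H$ is the horizon, $d$ the feature dimension, and $K$ the number of episodes.

We show that the tabular theorem has a one-page proof. The agent runs exponential weights on a table, overwrites each visited entry with its latest one-step target, and multiplies the table by a constant after every episode. The analysis consists of three telescoping sums. A separate short argument gives the linear theorem. We obtain efficient algorithms with the following high-probability bounds, each of which implies its counterpart in that paper:
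\begin{itemize}
\item $6H^2\sqrt{SAK\log(2A/\delta)}$ regret in tabular AMDPs;
\item $\Otil(H^3\sqrt{dK})$ regret in linear AMDPs;
\item $\Otil(H^2\sqrt{SAK+\mD})$ and $\Otil(H^3\sqrt{d(K+\mD)})$ regret, respectively, under total feedback delay $\mD$.
\end{itemize}
\end{abstract}

\section{Introduction}

In an episodic AMDP, an agent passes $K$ times through a system whose transition is fixed and unknown, while an adversary changes the losses between episodes. The agent sees only the losses on its own trajectory and competes with the best fixed policy. For tabular AMDPs, \citet{jin2020} proved $\Otil(HS\sqrt{AK})$ regret and asked whether the dependence on $S$ can match the $\Omega(H\sqrt{SAK})$ lower bound \citep{jin2018}. For linear AMDPs, efficient algorithms had reached $K^{3/4}$ \citep{liu2024}. \citet{kulkarni} attained both $\sqrt S$ and $\sqrt K$, and three later papers improved the remaining factors (Table~\ref{tab:results}).

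The obstacle is that a loss is observed only with the probability that the current policy visits it, and this probability is unknown and changing. All four papers construct a substitute for its inverse, from waiting times, visit counts, or confidence sets. Much of each proof is spent on controlling that substitute. This leads to our question:
\begin{center}
\emph{Can the $\sqrt S$ and $\sqrt K$ rates be proved in a few steps,\\without tracking how visitation probabilities change?}
\end{center}

\subsection{Key Insight: Overwrite and Decay}

In tabular AMDPs, it suffices to run exponential weights on a table maintained by two rules.
\begin{enumerate}
\item \emph{Overwrite.} Replace the entry of each visited pair by the loss just observed plus the value of the next state. The expected change of an entry is then its visitation probability times its Bellman residual. Hence the residuals telescope under the agent's occupancy measure.
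\item \emph{Decay.} Multiply the table by a constant slightly below one, so that it shrinks faster than any visitation probability can. After dividing by these probabilities, which only the analysis does, the residuals also telescope under the comparator's occupancy measure.
\end{enumerate}
This gives Theorem~\ref{thm:tab}. Its entire proof is Lemma~\ref{lem:dec} and Section~\ref{sec:tab}, and it uses no confidence set, resampling, threshold, or additive bonus.

In linear AMDPs, we hold a base policy fixed for an epoch and evaluate it by least squares. We recover the cost of holding it fixed by deviating from it in a single step, guided by online regression (Theorem~\ref{thm:lin}). Both results extend to delayed feedback (Theorems~\ref{thm:dtab} and~\ref{thm:dlin}).

These four theorems give the guarantees of the equally numbered theorems of \citet{kulkarni}, under the same assumptions and with smaller bounds. The algorithms are different, and we do not reanalyze theirs.

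\begin{table}[t]
\centering\small
\caption{Regret without delays, up to logarithmic factors and lower-order terms. The bound marked $*$ holds in expectation and the others with high probability.}\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllp{4.9cm}@{}}
\toprule
 & Tabular & Linear & Tools in the tabular case\\
\midrule
\citet{kulkarni} & $H^{5/2}\sqrt{SAK}$ & $d^3H^4\sqrt K$ & resampling with rejection, delay analysis, confidence sets, bonuses\\
\citet{levy} & $H^{7/4}\sqrt{SAK}$ & $(d^{\frac32}H^{\frac{11}4}+d^{\frac74}H^{\frac94})\sqrt K$ & nested blocks, state classification, log-barrier, coupling\\
\citet{li} & $H\sqrt{SAK}$ & -- & transition estimates, hybrid regularizer, likelihood ratios\\
\citet{zhang} & $H\sqrt{SAK}\;{}^*$ & -- & confidence sets, blocks, injected bias, hybrid regularizer\\
\midrule
This paper & $H^2\sqrt{SAK}$ & $H^3\sqrt{dK}$ & three telescoping sums\\
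\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Tabular AMDPs.} We inherit two ideas from \citet{kulkarni}: policies should change slowly, and an observation can be fed to the learner repeatedly until its pair is visited again. The second is a form of geometric resampling \citep{neu2016}. The closest work in aim is that of \citet{levy}, who removed the transition model and the rejection step, and who already pay for policy drift with a multiplicative discount. \citet{li} use decaying weights and temporal-difference errors within an occupancy measure method. These two papers and \citet{zhang} have a better dependence on $H$ than ours.

Our overwrite rule is Expected Sarsa \citep{seijen} with step size one. The decay resembles the recency bonus of \citet{sutton} and plays the part of implicit exploration \citep{neu2015}. What we add is the observation that these two rules suffice, together with Lemmas~\ref{lem:b1} and~\ref{lem:b2}, which prove it.

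\textbf{Linear AMDPs.} \citet{liu2026} efficiently attain $\sqrt K$ regret in expectation. The high-probability bounds of \citet{kulkarni} and \citet{levy} rely on partitioning the features into learned regions, which we do not need. Several of our ingredients are known: evaluating a policy on the average loss of an epoch \citep{zhong}, unbiasedness through exchangeability \citep{levy}, optimism by shrinking uncertain features \citep{cassel}, soft-min backups \citep{rawlik}, and one-step deviations from a base policy \citep{kakade}. We have not seen online regression used to cancel the cost of an epoch, as in Lemma~\ref{lem:duel}.

\textbf{AMDPs with Feedback Delays.} Our extensions use the skipping of stale feedback \citep{thune}, policy ratios that correct for staleness \citep{lancewicki,kulkarni}, and the reduction of \citet{joulani} to several non-delayed copies.

\section{Preliminaries}

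\textbf{Notation.} The map $\clip_I$ sends a real number to the nearest point of the interval $I$. The symbol $\cO$ hides universal constants, and $\Otil$ also hides polylogarithmic factors in $S,A,H,K,d,1/\delta$. We write $\E_k$ for the expectation given the first $k$ episodes. All functions are assumed measurable.

\subsection{Episodic Adversarial MDPs}

The states lie in disjoint layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_H$, of which the last is terminal. There are $A\ge2$ actions. In a tabular AMDP, the number $S$ of non-terminal states is finite. A \emph{pair} $x=(s,a)$ consists of a non-terminal state and an action, and it leads to a state of the next layer drawn from an unknown distribution $P(\cdot\mid x)$.

An oblivious adversary fixes loss functions $\ell_1,\dots,\ell_K$ from pairs to $[0,1]$. In episode $k$, the agent chooses a Markov policy $\pi_k$, possibly at random, and follows it from $s_0$. It observes the pairs $x_{k,h}=(s_{k,h},a_{k,h})$ and the losses $\ell_k(x_{k,h})$ for $0\le h<H$.

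Functions of states vanish on $\cS_H$, and we also view them as functions of pairs. Let
\[
PV(x)=\E_{s'\sim P(\cdot\mid x)}[V(s')],\qquad \pi F(s)=\sum_a\pi(a\mid s)F(s,a),\qquad \ip{q^\pi}{F}=\E_\pi\Bigl[\sum_{h<H}F(x_h)\Bigr].
\]
Thus the occupancy measure $q^\pi$ has total mass $H$, and in the tabular case $q^\pi(x)$ is the probability that $\pi$ visits $x$. The Q-function $Q^\pi_\ell$ of $\pi$ for a loss $\ell$ is the unique solution of $F=\ell+P\pi F$. For a fixed comparator $\pi^\star$ with occupancy measure $q^\star$, the regret is
\[
\mR_K=\sum_{k=1}^K\ip{q^{\pi_k}-q^\star}{\ell_k}.
\]
Our bounds hold for any fixed $\pi^\star$. Since the adversary is oblivious, this includes the best policy in hindsight.

\subsection{Linear AMDPs}

In a linear AMDP \citep{jinlin,luo}, the state space may be infinite, and each pair has a known feature $\phi(x)\in\R^d$ with $\|\phi(x)\|_2\le1$. On layer $h$ we have $\ell_k(x)=\phi(x)^\top\zeta_{k,h}$ and, if $h<H-1$, $P(\cdot\mid x)=\phi(x)^\top\psi_h(\cdot)$ for a vector $\psi_h$ of signed measures. Both $\zeta_{k,h}$ and the vector of total variations of $\psi_h$ have norm at most $\sqrt d$. Consequently, on each layer, $PV$ is linear in $\phi$ for every bounded $V$, and $Q^\pi_{\ell_k}=\phi^\top w$ for some $w$ with $\|w\|_2\le H\sqrt d$.

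\subsection{Delayed AMDPs}

In a delayed AMDP, the adversary also fixes integers $\fd_k\ge0$ in advance, and the losses seen in episode $k$ reach the agent at the end of episode $k+\fd_k$. As in \citet{kulkarni}, the agent may use the total $\mD=\sum_k\fd_k$.

\subsection{Policy Optimization and Bellman Residuals}

We start from a standard decomposition \citep{cai,shani}.

\begin{lemma}\label{lem:dec}
Let $\ell,Q$ be bounded functions of pairs and $V$ a bounded function of states. Define the residual $\Delta=\ell+PV-Q$. For every policy $\pi$,
\[
\ip{q^\pi-q^\star}{\ell}=\ip{q^\pi}{\Delta}-\ip{q^\star}{\Delta}+\ip{q^\star}{V-Q}+\ip{q^\pi}{\pi Q-V}.
\]
\end{lemma}
\begin{proof}
Write $\ell=\Delta+(Q-V)+(V-PV)$. Under any policy, the last term telescopes in expectation to $V(s_0)$, so it cancels in the difference. Finally, $\ip{q^\pi}{Q}=\ip{q^\pi}{\pi Q}$.
\end{proof}

\section{Technical Overview}

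This section is informal, and the proofs do not depend on it.

\textbf{Tabular AMDPs.} If a pair is visited with probability $q$, an observation stays in the table for about $1/q$ episodes. It thus receives its importance weight automatically, and the table remains in $[0,H]$. Exponential weights with rate $\eta$ then changes $q$ by a relative amount of about $\eta H^2$ per episode at most. A decay of this order prevents overestimation and removes $\cO(\eta H^3SA)$ from the table per episode. The regret is therefore of order $H\log A/\eta+\eta H^3SAK$.

\textbf{Linear AMDPs.} Ignore $H$ and logarithms, and update a base policy once every $n$ episodes with a constant learning rate. Least squares evaluates this policy with bias $d/n$, so the penalty and the bias cost $n+dK/n$ in total. This is $\sqrt{dK}$ for the best $n$. There remains the stability term of exponential weights, which costs $nW$ per epoch. Here $W$ is the variance, across the base policy's actions, of the Q-function of the epoch's average loss.

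When $W$ is large, however, the base policy is easy to beat. The agent draws two actions from it and favors the one that an online regression predicts to be better. We call this a \emph{duel}. Duels gain an amount of order $nW$ per epoch, minus a regression regret of order $d$, and this pays for the stability term.

\section{Attaining \texorpdfstring{$\Otil(H^2\sqrt{SAK})$}{sqrt(SAK)} Regret for Tabular AMDPs}\label{sec:tab}

\begin{algorithm}[H]
\caption{Overwrite and Decay}\label{alg:tab}
\begin{algorithmic}[1]
\State Given $\eta>0$, let $\rho=e^{-\eta H^2}$, let $Q_1=0$, and let $\pi_1$ be uniform.
\For{$k=1,\dots,K$}
\State Play $\pi_k$.
\State Let $V_k=\pi_kQ_k$, and let $\Qt_k$ be a copy of $Q_k$.\label{line:first}
\State For each $h<H$, overwrite $\Qt_k(x_{k,h})\gets\ell_k(x_{k,h})+V_k(s_{k,h+1})$.\label{line:write}
\State Let $Q_{k+1}=\rho^2\Qt_k$ and $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)e^{-\eta Q_k(s,a)}$.\label{line:last}
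\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tab}
Let $\delta\in(0,1)$, $\iota=\log(2A/\delta)$, and $\eta=H^{-1}\sqrt{\iota/(SAK)}$. In a tabular AMDP, Algorithm~\ref{alg:tab} takes $\cO(SA)$ time per episode and, with probability at least $1-\delta$, satisfies
\[
\mR_K\le6H^2\sqrt{SAK\iota}.
\]
\end{theorem}

\begin{proof}
Let $q_k=q^{\pi_k}$ and $\Delta_k=\ell_k+PV_k-Q_k$. Both are determined before episode $k$. We use three facts.
\begin{itemize}
\item[(F1)] By induction, $Q_k$ and $\Qt_k$ lie in $[0,H-h]$ on layer $h$, so $|\Delta_k|\le H$. The two tables differ in at most $H$ entries.
\item[(F2)] By (F1), $\pi_{k+1}(a\mid s)/\pi_k(a\mid s)\in[e^{-\eta H},e^{\eta H}]$. An update therefore changes the probability of any trajectory by a factor in $[\rho,1/\rho]$. In particular, $q_{k+1}\ge\rho q_k$.
\item[(F3)] A pair $x$ is visited with probability $q_k(x)$, and its new entry then has mean $\ell_k(x)+PV_k(x)$. Hence $\E_{k-1}[\Qt_k(x)]=Q_k(x)+\alpha q_k(x)\Delta_k(x)$ with $\alpha=1$.
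\end{itemize}
We keep the symbol $\alpha$ because Section~\ref{sec:delay} reuses the proof with $\alpha=1/2$. Since $V_k=\pi_kQ_k$, Lemma~\ref{lem:dec} gives
\[
\mR_K=\underbrace{\sum_k\ip{q_k}{\Delta_k}}_{\textsc{Bias-1}}+\underbrace{\sum_k\ip{q^\star}{-\Delta_k}}_{\textsc{Bias-2}}+\underbrace{\sum_k\ip{q^\star}{V_k-Q_k}}_{\textsc{Reg-Term}}.
\]
By the three lemmas below, with probability at least $1-\delta$,
\begin{equation}\label{eq:tab}
\mR_K\le\frac{H\iota}\eta+\frac{\eta H^3K}8+\frac1\alpha\Bigl(HSA+2\eta H^3SAK+H^2\sqrt{2K\iota}\Bigr).
\end{equation}
Note that $\iota\ge1$. If $K\ge SA$, then $HSA\le H\sqrt{SAK}$, and the right side is at most $(1+\frac18+1+2+\sqrt2)H^2\sqrt{SAK\iota}$. If $K<SA$, then $\mR_K\le HK\le H\sqrt{SAK}$.
\end{proof}

\begin{lemma}[Bounding \textsc{Bias-1}]\label{lem:b1}
With probability at least $1-\delta/2$,
\[
\alpha\cdot\textup{\textsc{Bias-1}}\le HSA+2\eta H^3SAK+H^2\sqrt{2K\iota}.
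\]
\end{lemma}
\begin{proof}
Let $X_k=\|\Qt_k\|_1-\|Q_k\|_1$. Then $|X_k|\le H^2$ by (F1), and $\E_{k-1}X_k=\alpha\ip{q_k}{\Delta_k}$ by (F3). The sum telescopes:
\[
\sum_kX_k=\|Q_{K+1}\|_1+(1-\rho^2)\sum_k\|\Qt_k\|_1\le HSA\,(1+2\eta H^2K).
\]
Azuma's inequality (Lemma~\ref{lem:azuma}) completes the proof.
\end{proof}

\begin{lemma}[Bounding \textsc{Bias-2}]\label{lem:b2}
With probability at least $1-\delta/2$, $\textup{\textsc{Bias-2}}\le\log(2/\delta)/\eta$.
\end{lemma}
\begin{proof}
Every $\pi_k$ has full support, so $q_k(x)>0$ whenever $q^\star(x)>0$. Define
\[
\Phi_k=\sum_{x:\,q^\star(x)>0}\frac{q^\star(x)\,Q_k(x)}{\alpha\,q_k(x)}\ge0,\qquad D_k=\ip{q^\star}{\Delta_k}\ge-H^2.
\]
By (F2), $Q_{k+1}/q_{k+1}\le\rho\,\Qt_k/q_k$, so (F3) gives $\E_{k-1}\Phi_{k+1}\le\rho(\Phi_k+D_k)$. Both $1+\eta D_k$ and $\rho$ are at most $e^{\eta D_k}$, and therefore
\[
\E_{k-1}[\rho+\eta\Phi_{k+1}]\le(1+\eta D_k)\,\rho+\rho\,\eta\Phi_k\le e^{\eta D_k}(\rho+\eta\Phi_k).
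\]
Thus $(\rho+\eta\Phi_{k+1})\exp(-\eta\sum_{j\le k}D_j)$ is a supermartingale that starts at $\rho$. Since $\Phi_{K+1}\ge0$, we get $\E\exp(-\eta\sum_kD_k)\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Bounding \textsc{Reg-Term}]
$\textup{\textsc{Reg-Term}}\le H\log A/\eta+\eta H^3K/8$.
\end{lemma}
\begin{proof}
This is the usual bound for exponential weights. By Hoeffding's lemma,
\[
\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=-\eta Q_k(s,a)-\log\sum_b\pi_k(b\mid s)e^{-\eta Q_k(s,b)}\ge\eta\bigl(V_k(s)-Q_k(s,a)\bigr)-\frac{\eta^2H^2}8.
\]
The left side sums over $k$ to at most $\log A$. Divide by $\eta$ and integrate against $q^\star$.
\end{proof}

\section{Attaining \texorpdfstring{$\Otil(H^3\sqrt{dK})$}{sqrt(dK)} Regret for Linear AMDPs}\label{sec:lin}

Algorithm~\ref{alg:lin} keeps a base policy $\mu$ fixed during each epoch of $n$ episodes. Its parameters are
\[
n=\lceil\sqrt{dK}\rceil,\qquad B=14H,\qquad\eta=B^{-2},\qquad p=2\log_2(BK).
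\]

\textbf{Samples and Estimates.} A \emph{sample} at layer $h$ is an episode that follows $\mu$ and records only its layer-$h$ pair, loss, and next state. Let $(x_i,l_i,s_i')_{i\le m}$ be the records of an epoch at layer $h$. For a pair $x$ of this layer, let $c(x)\in\R^m$ be the minimum-norm solution of $\sum_ic_i\phi(x_i)=\phi(x)$, and let $\sigma(x)=1/(1+4p\|c(x)\|_2^2)$. If there is no solution, let $c(x)=0$ and $\sigma(x)=0$. Working backward through the layers, define
\begin{equation}\label{eq:est}
\begin{aligned}
\lhat(x)&=\clip_{[3,6]}\Bigl(4+\sum_ic_i(x)l_i\Bigr),&\qquad\Qt(x)&=\sigma(x)\Bigl(\lhat(x)+\sum_ic_i(x)V(s_i')\Bigr),\\
Q(x)&=\clip_{[-B,B]}\Qt(x),&V(s)&=-\frac1\eta\log\sum_a\mu(a\mid s)e^{-\eta Q(s,a)}.
\end{aligned}
\end{equation}
Adding $4$ to all losses leaves the regret unchanged. It makes shrinking by $\sigma$ optimistic with a margin.

\textbf{Duels.} A \emph{duel} at layer $h$ follows $\mu$ at all other layers. At the layer-$h$ state $s$, it draws $a,a'\sim\mu(\cdot\mid s)$ independently. It gives $\phi(s,a)-\phi(s,a')$ to the layer's Vovk--Azoury--Warmuth forecaster (Lemma~\ref{lem:vaw} with $Y=4H$), which returns $f\in[-4H,4H]$. It plays the first draw with probability $\theta=\frac12-\frac f{16H}\in[\frac14,\frac34]$ and the second otherwise. Let $L$ be the total loss from layer $h$ onward. The forecaster receives the label $y=L/\theta$ in the first case and $y=-L/(1-\theta)$ in the second, so $|y|\le4H$. Given the earlier episodes, a duel at layer $h$ is a Markov policy.

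\begin{algorithm}[H]
\caption{Least Squares with Duels}\label{alg:lin}
\begin{algorithmic}[1]
\State Let $\mu$ be uniform.
\For{each epoch of $n$ episodes}
\State Start a new forecaster for each layer.
\State In each episode, independently draw one of $2H$ \emph{roles} uniformly (sample or duel, and a layer), and play it.
\State Compute $Q$ and $V$ by \eqref{eq:est}, and set $\mu(a\mid s)\gets\mu(a\mid s)e^{\eta(V(s)-Q(s,a))}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $V$ only at recorded next states. Once these values are stored, $Q$ can be evaluated at any pair by solving a linear system, and $\mu$ at any state from the functions $Q$ of earlier epochs. The running time is thus polynomial in $d,A,H,K$.

\begin{theorem}\label{thm:lin}
Let $\delta\in(0,1)$ and $\kappa=\log(2AHK/\delta)$. In a linear AMDP, with probability at least $1-\delta$, Algorithm~\ref{alg:lin} satisfies $\mR_K=\cO(H^3\sqrt{dK}\,\kappa)$.
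\end{theorem}

This is consistent with the $\Omega(dH^{3/2}\sqrt K)$ lower bound of \citet{zhou}, whose instances have $\log A=\Theta(d)$.

\begin{proof}
Since $\mR_K\le HK$, we may assume $K\ge\max\{2,d\}$, so that $2\le n\le K$. Complete the last epoch with episodes of zero loss. There are then at most $2K/n\le2n/d$ epochs.

We suppress the epoch index. Let $\bar\ell$ be the average loss function of an epoch, and put
\[
q=q^\mu,\quad\ell=4+\bar\ell,\quad\Delta=\ell+PV-Q,\quad\gamma=\mu Q-V,\quad\cV(F)=\ip{q}{(F-\mu F)^2},\quad W=\cV(Q^\mu_{\bar\ell}).
\]
Lemma~\ref{lem:dec} gives
\[
\mR_K=\underbrace{\sum_k\ip{q^{\pi_k}-q}{\ell_k}}_{\textsc{Duel}}+n\sum_{\text{epochs}}\Bigl(\ip{q-q^\star}{\Delta}+\ip q\gamma+\ip{q^\star}{V-Q}\Bigr).
\]
At each pair, $\eta(V-Q)$ is the increment of $\log\mu$, so it sums over the epochs to at most $\log A$. By Lemma~\ref{lem:stab}, the other two terms in parentheses add up to at most $Z+4\eta W$, where
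\[
Z=\ip{q-q^\star}{\Delta}+8\eta H\ip q{\Delta^2}.
\]
Lemmas~\ref{lem:duel} and~\ref{lem:bias} bound \textsc{Duel} and the sum of the $Z$. With probability at least $1-\delta$, we obtain
\[
\mR_K\le\frac{nH\log A}\eta+\cO(nH^3\kappa)+n\Bigl(4\eta-\frac1{32H^2}\Bigr)\sum_{\text{epochs}}W.
\]
The last term is nonpositive because $4\eta=1/(49H^2)$.
\end{proof}

\subsection{Bounding the Stability Term and \textsc{Duel}}

We have $\gamma=\eta^{-1}\log\mu\,e^{-\eta(Q-\mu Q)}$ and $\eta|Q-\mu Q|\le1$. Jensen's inequality and the bound $e^v\le1+v+v^2$ for $|v|\le1$ give
\begin{equation}\label{eq:gap}
0\le\gamma\le\eta\,\mu\bigl[(Q-\mu Q)^2\bigr]\le\eta B^2=1.
\end{equation}

\begin{lemma}\label{lem:stab}
In every epoch, $\ip q\gamma\le4\eta W+8\eta H\ip q{\Delta^2}$.
\end{lemma}
\begin{proof}
Let $F=Q^\mu_\ell-Q+\gamma$ and $r=\Delta+\gamma$. Then $\mu F=\mu Q^\mu_\ell-V$, so $F=r+P\mu F$, that is, $F=Q^\mu_r$. Reveal a trajectory of $\mu$ one state or action at a time. The increment of the Doob martingale of $\sum_hr(x_h)$ at action $a_h$ is $(F-\mu F)(x_h)$. Orthogonality of increments, Cauchy--Schwarz, and $\gamma^2\le\gamma$ give
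\[
\cV(F)\le\E_\mu\Bigl[\Bigl(\sum_hr(x_h)\Bigr)^2\Bigr]\le2H\ip q{\Delta^2+\gamma}.
\]
Adding a function of the state does not change $\cV$, so $\cV(Q)\le2W+2\cV(F)$. By \eqref{eq:gap},
\[
\ip q\gamma\le\eta\cV(Q)\le2\eta W+4\eta H\ip q{\Delta^2}+4\eta H\ip q\gamma.
\]
Rearrange using $4\eta H\le1/2$.
\end{proof}

\begin{lemma}\label{lem:duel}
With probability at least $1-\delta/2$, $\textup{\textsc{Duel}}\le-\frac n{32H^2}\sum_{\textup{epochs}}W+\cO(nH^2\kappa)$.
\end{lemma}
\begin{proof}
If episode $k$ is a duel, let $f_k$ and $y_k$ be its forecast and label, and let $g_k=Q^\mu_{\bar\ell}(s,a)-Q^\mu_{\bar\ell}(s,a')$. Otherwise set all three to zero. Define
\[
X_k=\ip{q^{\pi_k}-q}{\ell_k}+\frac{2f_ky_k-2g_ky_k+g_k^2}{32H}\in[-3H,3H].
\]
Among the duels of one epoch and layer, $g_k$ is a fixed linear function of the forecaster's input, with weight norm at most $H\sqrt d$. By Lemma~\ref{lem:vaw}, the numerators of these duels sum to at least $-\cO(dH^2\kappa)$. Summing over layers and epochs gives $\textsc{Duel}\le\sum_kX_k+\cO(nH^2\kappa)$.

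Given the past and $(s,a,a')$, the label of a duel has mean $Q^\mu_{\ell_k}(s,a)-Q^\mu_{\ell_k}(s,a')$. A fair choice between the two draws would reproduce $\mu$, and the actual choice lowers the expected loss by $f_k/(16H)$ times this mean. Hence
\[
\E_{k-1}X_k=-\E_{k-1}[2g_ky_k-g_k^2]/(32H).
\]
The role and $(s,a,a')$ have the same conditional law in all episodes of an epoch, and the functions $Q^\mu_{\ell_k}$ average to $Q^\mu_{\bar\ell}$. Also, the mean squared difference of two independent draws is twice the variance. So $\E_{k-1}[2g_ky_k-g_k^2]$ sums over the epoch to $n\cdot\frac1{2H}\cdot2W$. Lemma~\ref{lem:azuma} completes the proof.
\end{proof}

\subsection{Bounding the Bias}

Here expectations are conditional on the earlier epochs. Let $\cG$ be generated by the roles and the recorded pairs of the current epoch, so that $c,\sigma,\lhat$ are $\cG$-measurable. Each sample is recorded at only one layer. Given $\cG$, the next states $s_i'$ are therefore independent with laws $P(\cdot\mid x_i)$, and those recorded at layer $h$ are independent of the restriction of $V$ to $\cS_{h+1}$. Since $PV$ is linear in $\phi$,
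\begin{equation}\label{eq:noise}
\Qt=\sigma(\lhat+PV+N),\qquad\text{where }N(x)=\sum_ic_i(x)\bigl(V(s_i')-PV(x_i)\bigr).
\end{equation}
Given $\cG$ and that restriction of $V$, the terms of $N(x)$ are independent and centered.

\begin{lemma}\label{lem:range}
For all $x$ and $s$, $\E[(\Qt(x)-Q(x))^2\mid\cG]\le K^{-2}$ and $\E[V(s)\mid\cG]\ge-2$.
\end{lemma}
\begin{proof}
Condition on $\cG$. Suppose that $\|V(s')\|_{L^p}\le M$ for all $s'\in\cS_{h+1}$. For pairs and records of layer $h$, both $PV(x)$ and $V(s_i')$ then have $L^p$ norm at most $M$. Adding the terms of $N(x)$ one at a time in Lemma~\ref{lem:rio} gives
\[
\|PV(x)+N(x)\|_{L^p}^2\le M^2\bigl(1+4p\|c(x)\|_2^2\bigr).
\]
By the choice of $\sigma$, $\|\Qt(x)\|_{L^p}\le6+M$. As $|V|\le\mu|\Qt|+1$ by \eqref{eq:gap}, we get $\|V(s)\|_{L^p}\le7+M$ on $\cS_h$. By induction, $\|\Qt(x)\|_{L^p}\le7H=B/2$ everywhere. Hence
\[
\E(\Qt(x)-Q(x))^2\le B^{2-p}\,\E|\Qt(x)|^p\le B^22^{-p}=K^{-2}.
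\]
For the second claim, suppose that $\E V\ge-2$ on $\cS_{h+1}$. On layer $h$, \eqref{eq:noise} and $\lhat\ge3$ give $\E\Qt\ge0$. The first claim gives $\E Q\ge-1$, and \eqref{eq:gap} gives $\E V\ge-2$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $u(x)=\E[1-\sigma(x)]$. Then $\ip qu\le8pdH^2/n$, and at every pair,
\[
u-1/K\le\E\Delta\le20Hu+1/K,\qquad\E\Delta^2=\cO(H^2u+1/K).
\]
\end{lemma}
\begin{proof}
Fix a layer. Given $m$, its recorded pairs are i.i.d.\ with the law that $q$ induces on the layer. Let $x_0$ be one more independent draw, and let $\Lambda=\sum_{i=0}^m\phi(x_i)\phi(x_i)^\top$. The leverages $v_i=\phi(x_i)^\top\Lambda^\dagger\phi(x_i)$ are exchangeable and sum to the rank of $\Lambda$, so $\E[v_0\mid m]\le d/(m+1)$. Moreover, $v_0=\|c(x_0)\|_2^2/(1+\|c(x_0)\|_2^2)$ if $\sigma(x_0)>0$, and $v_0=1$ otherwise. In both cases $1-\sigma(x_0)\le4pv_0$. As $m$ is binomial with parameters $n$ and $1/(2H)$, we have $\E[1/(m+1)]\le2H/n$. Summing over the layers proves the first claim.

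Now fix a pair $x$ and omit it from the notation. Note that $2\sigma\|c\|_2^2\le1-\sigma$. By \eqref{eq:noise},
\[
\Delta=(1-\sigma)(\ell+PV)-\sigma N+(\Qt-Q)+\sigma(\ell-\lhat).
\]
By Lemma~\ref{lem:range}, the first term has mean in $[2u,(5+B)u]$, and its second moment is at most $(5+B)^2u$. The second term has mean zero and second moment at most $B^2u$. The third has second moment at most $K^{-2}$.

For the fourth term, list the layer's records in uniformly random order. Given $m$ and $x_1,\dots,x_m$, their episodes are a uniform sample without replacement from the epoch. The variables $l_i-\bar\ell(x_i)\in[-1,1]$ are therefore centered, with pairwise covariances at most $1/(n-1)$ in absolute value. So $\xi=\sum_ic_i(l_i-\bar\ell(x_i))$ has conditional mean zero and variance at most $2\|c\|_2^2$. This gives $\E[\sigma\xi]=0$ and $\E[\sigma\xi^2]\le u$.

When $\sigma>0$, linearity of $\bar\ell$ gives $\lhat=\clip_{[3,6]}(\ell+\xi)$ with $\ell\in[4,5]$. Thus $|\lhat-\ell|\le|\xi|$ and $|\lhat-\ell-\xi|\le\max\{|\xi|-1,0\}\le\xi^2$. The fourth term therefore has mean in $[-u,u]$ and second moment at most $u$. Combining the four terms proves the remaining claims.
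\end{proof}

\begin{lemma}\label{lem:bias}
With probability at least $1-\delta/2$, $\sum_{\textup{epochs}}Z=\cO(H^3\kappa)$.
\end{lemma}
\begin{proof}
As $|\Delta|\le5+2B\le33H$, we have $8\eta H|\Delta|\le2$. Hence $|Z|\le3\ip{q+q^\star}{|\Delta|}\le198H^2$, and $Z^2\le18H\ip{q+q^\star}{\Delta^2}$ by Cauchy--Schwarz. Let $U=\ip qu+1/K$. Lemma~\ref{lem:mom} gives a universal constant $C\ge198$ such that
\[
\E Z\le CHU-\ip{q^\star}u,\qquad\E Z^2\le CH^3\bigl(U+\ip{q^\star}u\bigr).
\]
Take $\lambda=1/(CH^3)$. Then $|\lambda Z|\le1$, and the comparator terms cancel in
\[
\log\E e^{\lambda Z}\le\lambda\E Z+\lambda^2\E Z^2\le\lambda(CH+1)U=\cO(pd/n).
\]
There are at most $2n/d$ epochs. By the tower rule and Markov's inequality, $\lambda\sum Z\le\cO(p)+\log(2/\delta)=\cO(\kappa)$ with probability at least $1-\delta/2$.
\end{proof}

\section{Extension to Delayed Feedback}\label{sec:delay}

\textbf{Tabular AMDPs.} The agent keeps one instance of Algorithm~\ref{alg:tab} and always plays its current policy. In this section, $\pi_k$ denotes the policy played in episode $k$. Feedback is handled in \emph{arrival order}, that is, by increasing $k+\fd_k$ with ties broken by $k$. Let $\tau_k$ count the episodes that precede $k$ in this order but whose feedback had not arrived when episode $k$ began.

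If $\eta H^2\tau_k>1/2$, the feedback of episode $k$ is discarded. Otherwise the agent runs Lines~\ref{line:first}--\ref{line:last} once with its current policy $\pi$ and table $Q$. In Line~\ref{line:write}, it moves each visited entry only the fraction
\[
\omega=\frac12\prod_{h<H}\frac{\pi(a_{k,h}\mid s_{k,h})}{\pi_k(a_{k,h}\mid s_{k,h})}
\]
of the way to its target.

\textbf{Linear AMDPs.} The agent runs copies $1,2,\dots$ of Algorithm~\ref{alg:lin} and gives each episode to the first copy that is not waiting for feedback. Each copy restarts with episode budgets $1,2,4,\dots$. This does not require knowing $\mD$.

\begin{theorem}\label{thm:dtab}
With $\iota=\log(2A/\delta)$ and $\eta=H^{-1}\sqrt{\iota/(SAK+\mD)}$, the tabular algorithm satisfies $\mR_K\le10H^2\sqrt{(SAK+\mD)\iota}$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:dlin}
With $\kappa=\log(2AHK/\delta)$, the linear algorithm satisfies $\mR_K=\cO\bigl(H^3\sqrt{d(K+\mD)}\,\kappa^{3/2}\bigr)$ with probability at least $1-\delta$.
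\end{theorem}

Both proofs use the number $o_k=|\{j:j<k\le j+\fd_j\}|$ of episodes outstanding when episode $k$ begins. Episode $j$ is counted at most $\fd_j$ times, so $\sum_ko_k\le\mD$.

\begin{proof}[Proof of Theorem~\ref{thm:dtab}]
For the analysis, also handle the feedback that arrives after episode $K$, which changes no played policy. The arrival order and the discarded set are deterministic. The count $\tau_k$ includes at most $o_k$ earlier episodes and $\fd_k$ later ones, so $\sum_k\tau_k\le2\mD$.

Consider the updates made by the retained episodes, in arrival order. Facts (F1) and (F2) hold by induction. Indeed, at most $\tau_k$ updates separate $\pi_k$ from $\pi$, so $\omega\le\rho^{-\tau_k}/2\le\sqrt e/2<1$, and each new entry is a convex combination of the old entry and its target.

To verify (F3), give each episode an independent seed that, together with its policy, determines its trajectory. By induction along the arrival order, the seeds of the episodes preceding $k$ determine $\pi_k$, $\pi$, and $Q$. Given these seeds, the trajectory of episode $k$ follows $\pi_k$. The weight $2\omega$ is the likelihood ratio of $\pi$ to $\pi_k$, so $\E[\omega F]=\frac12\E_\pi[F]$ for any function $F$ of the trajectory. This is (F3) with $\alpha=1/2$.

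Thus \eqref{eq:tab} bounds the sum of $\ip{q^\pi-q^\star}{\ell_k}$ over the retained episodes, where $\pi$ is the current policy when $k$ is handled. By (F2), replacing $\pi$ with $\pi_k$ adds at most $(1-\rho^{\tau_k})H\le\eta H^3\tau_k$. A discarded episode costs at most $H\le2\eta H^3\tau_k$. The total addition is at most $4\eta H^3\mD$. As before we may assume $K\ge SA$, and substituting $\eta$ gives the constant $1+\frac18+2+4+2\sqrt2<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dlin}]
The assignment of episodes to copies is deterministic, so each copy faces a non-delayed AMDP with an oblivious adversary. Let copy $i$ receive $K_i$ episodes. There are at most $K$ runs of Algorithm~\ref{alg:lin} in total. Apply Theorem~\ref{thm:lin} to each with failure probability $\delta/K$, completing unfinished runs with zero losses. This gives $\mR_K=\cO(H^3\sqrt d\,\kappa\sum_i\sqrt{K_i})$.

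Episode $k$ goes to a copy of index at most $o_k+1$, so $\sum_iiK_i\le K+\mD$. By Cauchy--Schwarz,
\[
\sum_i\sqrt{K_i}\le\Bigl(\sum_iiK_i\Bigr)^{1/2}\Bigl(\sum_{i\le K}\frac1i\Bigr)^{1/2}\le\sqrt{(K+\mD)(1+\log K)}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

The $\sqrt S$ rate in tabular AMDPs follows from running exponential weights on a decaying table of latest observations. The $\sqrt K$ rate in linear AMDPs follows from least squares on a fixed base policy, with duels paying for the stability term. Two questions remain.
\begin{itemize}
\item \emph{Does the optimal dependence on $H$ have an equally short proof?} Theorem~\ref{thm:tab} is a factor $H$ above the leading term of \citet{li}. Fact (F2) uses the worst case at every layer and is a natural place to look for savings.
\item \emph{Is there a linear version of overwriting?} It might give one algorithm for both settings, and remove the epochs and duels from Section~\ref{sec:lin}.
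\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Azoury and Warmuth(2001)]{azoury} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem[Cai et~al.(2020)]{cai} Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.
\bibitem[Cassel and Rosenberg(2024)]{cassel} A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. \emph{NeurIPS}, 2024.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Jin et~al.(2018)]{jin2018} C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Jin et~al.(2020a)]{jin2020} C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
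\bibitem[Jin et~al.(2020b)]{jinlin} C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Joulani et~al.(2013)]{joulani} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem[Kakade and Langford(2002)]{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kulkarni et~al.(2026)]{kulkarni} A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem[Lancewicki et~al.(2023)]{lancewicki} T. Lancewicki, A. Rosenberg, and D. Sotnikov. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. \emph{ICML}, 2023.
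\bibitem[Levy et~al.(2026)]{levy} O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
\bibitem[Li and Tsuchiya(2026)]{li} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Liu et~al.(2024)]{liu2024} H. Liu, C.-Y. Wei, and J. Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. \emph{ICLR}, 2024.
\bibitem[Liu et~al.(2026)]{liu2026} H. Liu, C.-Y. Wei, and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
\bibitem[Luo et~al.(2021)]{luo} H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.
\bibitem[Neu(2015)]{neu2015} G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
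\bibitem[Neu and Bart\'ok(2016)]{neu2016} G. Neu and G. Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{JMLR}, 17, 2016.
\bibitem[Rawlik et~al.(2012)]{rawlik} K. Rawlik, M. Toussaint, and S. Vijayakumar. On stochastic optimal control and reinforcement learning by approximate inference. \emph{Robotics: Science and Systems}, 2012.
\bibitem[Rio(2009)]{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22, 2009.
\bibitem[Shani et~al.(2020)]{shani} L. Shani, Y. Efroni, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. \emph{ICML}, 2020.
\bibitem[Sutton(1990)]{sutton} R. Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. \emph{ICML}, 1990.
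\bibitem[Thune et~al.(2019)]{thune} T. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. \emph{NeurIPS}, 2019.
\bibitem[van Seijen et~al.(2009)]{seijen} H. van Seijen, H. van Hasselt, S. Whiteson, and M. Wiering. A theoretical and empirical analysis of Expected Sarsa. \emph{IEEE ADPRL}, 2009.
\bibitem[Vovk(2001)]{vovk} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem[Zhang(2026)]{zhang} M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhong and Zhang(2023)]{zhong} H. Zhong and T. Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. arXiv:2305.08841, 2023.
\bibitem[Zhou et~al.(2021)]{zhou} D. Zhou, Q. Gu, and C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
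\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}

We use three classical results without proof. The tabular theorems need only the first.

\begin{lemma}[Hoeffding and Azuma; see {\citealp[Appendix~A.1]{cbl}}]\label{lem:azuma}
If $X$ takes values in an interval of length $b$, then $\log\E e^{\lambda X}\le\lambda\E X+\lambda^2b^2/8$ for all real $\lambda$. If $X_1,\dots,X_K\in[-b,b]$ are adapted to a filtration, then with probability at least $1-\delta$,
\[
\sum_k(X_k-\E_{k-1}X_k)\le b\sqrt{2K\log(1/\delta)}.
\]
The same bound applies to $-X_1,\dots,-X_K$.
\end{lemma}

\begin{lemma}[\citealp{vovk,azoury}; see {\citealp[Theorem~11.8]{cbl}}]\label{lem:vaw}
Let $z_1,\dots,z_m\in\R^d$ have norm at most $2$, and let $y_1,\dots,y_m\in[-Y,Y]$. The forecasts
\[
f_t=\clip_{[-Y,Y]}\Bigl(z_t^\top\Bigl(I+\sum_{j\le t}z_jz_j^\top\Bigr)^{-1}\sum_{j<t}y_jz_j\Bigr)
\]
satisfy, for every $w\in\R^d$,
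\[
\sum_t(f_t-y_t)^2\le\sum_t(w^\top z_t-y_t)^2+\|w\|_2^2+dY^2\log(1+4m/d).
\]
\end{lemma}
The cited statement is for unclipped forecasts. Clipping can only decrease the left side.

\begin{lemma}[{\citealp[Proposition~2.1]{rio}}]\label{lem:rio}
If $p>2$ and $X,Y\in L^p$ satisfy $\E[Y\mid X]=0$, then
\[
\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2.
\]
\end{lemma}

\end{document}
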